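# MINIMAX ESTIMATION IN MULTINOMIAL CURRENT STATUS REGRESSION WITH POLYNOMIALLY MANY ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

We study current status linear regression with $K$ competing responses, also known as the multinomial choice model. The laws of the errors and of the design are unknown and need not be smooth. We assume a bounded design, a bounded coefficient vector of fixed dimension and a quadratic identifiability condition. The coefficients can then be estimated at the rate $\sqrt{K(\log n)/n}$, and at the rate $\sqrt{K/n}$ under a margin condition. For suitable fixed constants in these conditions, $\sqrt{K/n}$ is the minimax rate when $n^\gamma\le K\le n$, for any fixed $\gamma>0$. If the law of the design is known, the rate is $n^{-1/2}$ for every $K$. Under the noisy XOR conjecture, no polynomial time estimator attains the optimal sample size for unknown designs.

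*Key words and phrases.* Current status data, competing risks, multinomial choice, minimax rate, calibration.

## 1. Introduction.

Let

$$Y_i=Z_i\beta+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where $Y_i\in\mathbb R^K$, $Z_i$ is a $K\times d$ matrix and $\beta\in\mathbb R^d$ is to be estimated. For $u\in\mathbb R^K$ put $u_0=0$ and $h(u)=\max_{0\le j\le K}u_j$. Call the largest index attaining this maximum the *winner* at $u$. Let $a(u)$ be the $j$th unit vector if the winner is $j\ge1$, and the zero vector if the winner is $0$. The data are the i.i.d. triples

$$X_i=(\delta_i,T_i,Z_i),\qquad \delta_i=a(T_i-Y_i),\tag{1.2}$$

with $T_i\in\mathbb R^K$. The error $\varepsilon_i$ is independent of the design $(T_i,Z_i)$. Its law $F$ is unknown, and its coordinates may be dependent.

For $K=1$ we have $\delta_i=I\{Y_i\le T_i\}$, which is current status regression. For $K>1$, think of $Y_i$ as the logarithms of the times to $K$ modes of failure. If every coordinate of $T_i$ is the logarithm of one inspection time, $\delta_i$ records whether the unit has failed and, if so, by which mode. These are current status data with competing risks [Groeneboom, Maathuis and Wellner (2008)]. Unequal coordinates allow known differences in exposure to the modes. If $T_i-Y_i$ is read as a vector of utilities, (1.2) is the multinomial choice model [McFadden (1981)], in which $K$ is often large.

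For $K=1$, Li and Zhang (1998) derived an estimating equation from a covariance inequality. They proved that a $\sqrt n$-consistent estimator exists with no smoothness of $F$, provided the design density is Hölder continuous of some positive order and $\beta$ is suitably identified. Later estimators for this case include those of Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019). All of them pool observations with neighboring values of a scalar index.

With $K$ indices such neighbors are scarce. The estimators of Lee (1995), Lewbel (2000), Ahn, Ichimura, Powell and Ruud (2018) and Khan, Ouyang and Tamer (2021) are analyzed for fixed $K$. For unknown continuous designs they rely on multivariate smoothing, with smoothness requirements that grow with the dimension; see also Ouyang and Yang (2024). Shi, Shum and Song (2018) obtained identification and consistency in panels from convexity. Large choice sets were treated by Fox (2007) under a rank order property, and by Chiong and Shum (2019) with aggregate market shares. We know of no earlier result that determines how the attainable accuracy in (1.2) depends on $K$ when both laws are unknown.

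We determine this dependence for $K$ polynomial in $n$, under boundedness, identifiability and margin conditions and with $d$ fixed. The necessary sample size is linear in $K$. It does not grow exponentially, although the conditional mean in the Li–Zhang equation is now an arbitrary function of $K$ variables. Without the margin condition we lose a logarithmic factor. The factor $K$ disappears when the law of the design is known. Under a standard complexity conjecture, polynomial time estimators must replace it by a power of $K$ that increases with the required precision.

## 2. Estimation of $\beta$.

We give in turn a recursive estimator, a matching lower bound and a computational reduction. The proofs are in Sections 3 and 4.

Throughout, $X=(\delta,T,Z)$ is a generic observation and $T_b=T-Zb$. A superscript $(j)$ denotes the $j$th coordinate or row. We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, and $\mathcal Z$ for the set of $K\times d$ matrices with rows in $B$.

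### 2.1. *A recursive method.*

The vector $a(u)$ is a subgradient of the convex function $h$ at $u$. With $\eta=b-\beta$ we have $T_\beta=T_b+Z\eta$. Hence, for every matrix $m$,

$$\eta^{\rm tr}(Z-m)^{\rm tr}\delta\ \ge\ h(T_b+Z\eta-\varepsilon)-h(T_b+m\eta-\varepsilon).\tag{2.1}$$

For $m=E[Z|T_b]$, the right side has expectation

$$J(b)=E\{h(T_\beta-\varepsilon)-h(E[T_\beta|T_b]-\varepsilon)\},\tag{2.2}$$

which is nonnegative by Jensen's inequality. When $K=1$, the left side has expectation $\eta^{\rm tr}E\,{\rm Cov}(\delta,Z|T_b)$, so (2.1) extends the inequality of Li and Zhang.

Let ${\rm gap}(u)$ be the difference between the two largest of $u_0,\dots,u_K$. For $0<\kappa\le1$, $R\ge1$ and $1\le L\le\infty$, let $\mathcal M=\mathcal M(K,d,\kappa,R,L)$ consist of all models (1.1), (1.2) such that

$$\beta\in B,\qquad Z\in\mathcal Z,\qquad \|T\|_\infty\le R,\tag{2.3}$$

$$J(b)\ge\kappa|b-\beta|^2\quad\text{for all }b\in B,\tag{2.4}$$

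$$P\{{\rm gap}(T-Y)\le s\}\le Ls\quad\text{for all }s>0.\tag{2.5}$$

Condition (2.4) is the identifiability condition. The margin condition (2.5) is void for $L=\infty$. Section 2.4 gives examples in which $\kappa$ and $L$ do not depend on $K$.

Suppose $\beta$ lies within $\rho$ of a given $c\in B$. Let $\Pi$ be the projection on $B'=\{b\in B:|b-c|\le\rho\}$. Starting from $b_1=c$, define

$$U_i=T_i-Z_ib_i,\qquad b_{i+1}=\Pi\Big(b_i-\frac{\rho}{2\sqrt n}(Z_i-m_i)^{\rm tr}\delta_i\Big),\qquad \bar b=\frac1n\sum_{i=1}^nb_i.\tag{2.6}$$

Here $m_i\in\mathcal Z$ is a forecast of $Z_i$ based only on $U_i$ and earlier observations. Our estimator repeats (2.6) on fresh data, each time replacing $(c,\rho)$ by $(\bar b,\rho/2)$.

The natural forecast is the conditional mean $\mu_i$ of $Z_i$, but it cannot be estimated uniformly over arbitrary designs. By (2.1), much less is needed. It suffices that the average of $h(U_i+m_i(b_i-\beta)-e)$ not be much larger than the same average with $\mu_i$ in place of $m_i$, whatever $e$ and $\beta$ may be. These inequalities are indexed by only $K+d$ parameters. Section 3 constructs forecasts that satisfy them. Put

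$$\Gamma(\rho)=1+\min(1,L\rho)\log\frac{3R}{\kappa\rho}.$$

**THEOREM 2.1.** *There is an absolute constant $C$ such that the following hold for $0<\rho<1$ and $t\ge0$.*

(i) *If*

$$n\ge C\,\frac{(K+d+t)\,\Gamma(\rho)}{\kappa^2\rho^2},\tag{2.7}$$

*there is an estimator, depending on $(\kappa,R,L,\rho,t)$, with $P\{|\hat\beta_n-\beta|>\rho\}\le\exp(-t)$ for every model in $\mathcal M$.*

(ii) *If the estimator may also use the law of $(T,Z)$, then $n\ge C(1+t)/(\kappa\rho)^2$ suffices.*

For $L<\infty$ we have $\Gamma(\rho)\le1+L\log(3R/\kappa)$, and $\Gamma(\rho)\to1$ as $\rho\to0$.

### 2.2. *The minimax rate.*

The factor $K$ in (2.7) is necessary, even if the covariates affect only one alternative.

**THEOREM 2.2.** *Let $\kappa\le1/(64d)$. Let $r\ge3$ and $k\le n$ be positive integers with $k^{r-1}\ge12n$, $K\ge rk+1$ and $R\ge r+8$. Then every estimator satisfies*

$$\sup_{\mathcal M(K,d,\kappa,R,1)}P\bigg\{|\hat\beta_n-\beta|\ge\min\bigg(\frac12,\ \frac{2^{-r-10}}{\kappa}\sqrt{\frac{k}{dn}}\bigg)\bigg\}\ge\frac13 .$$

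Let $\rho_n^*$ be the infimum of those $\rho$ for which some estimator has $\sup_{\mathcal M}P\{|\hat\beta_n-\beta|>\rho\}\le1/4$.

**COROLLARY 2.1.** *Fix $d$, $0<\gamma\le1$, $\kappa\le1/(64d)$, $R\ge\lceil1/\gamma\rceil+10$ and $1\le L<\infty$. There are positive constants $C_1,C_2$, depending only on these quantities, such that for all large $n$ and all $n^\gamma\le K\le n$,*

$$C_1\sqrt{K/n}\ \le\ \rho_n^*\ \le\ C_2\sqrt{K/n}.$$

*The upper bound holds for all $1\le K\le n$. For $L=\infty$ the same statements hold with the upper bound multiplied by $\sqrt{\log(3n/K)}$.*

The upper bounds follow from (2.7) with $t=\log4$, and from the estimator $0$ when $\rho\ge1$. For the lower bound, take $r=\lceil1/\gamma\rceil+2$ and $k=\lfloor(K-1)/r\rfloor$ in Theorem 2.2.

### 2.3. *Estimation in polynomial time.*

The estimator in Theorem 2.1(i) takes time exponential in $K+d$. We relate the cost in $K$ to a known hard problem.

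Take $r$ disjoint blocks of $k$ items each, and give the items independent uniform signs $\sigma(j)$. Let $x=(x_1,\dots,x_r)$ consist of one item drawn uniformly from each block, and put $\chi_\sigma(x)=\prod_\nu\sigma(x_\nu)$. Let $\ell=\pm1$ have conditional mean $\theta\chi_\sigma(x)$. Write $Q_\theta$ for the law of $n$ pairs $(x,\ell)$ that are independent given one unobserved $\sigma$.

We use the *noisy XOR conjecture* in the following form. For fixed $r\ge3$ and $p<r/2$, no randomized test running in time polynomial in $k$ distinguishes $Q_{1/2}$ from $Q_0$ for all large $k$, with $n\le k^p$ and both error probabilities at most $1/4$. Assumptions of this kind appear in Alekhnovich (2003) and Daniely (2016). They are supported by the lower bounds of Kothari, Mori, O'Donnell and Witmer (2017) and Feldman, Perkins and Vempala (2018).

**THEOREM 2.3.** *Let $r\ge3$, $K=rk+1$ and $\rho=2^{-r-4}$. Suppose $P\{|\hat\beta_n-\beta|>\rho\}\le1/4$ throughout $\mathcal M(K,1,1/64,r+8,1)$. Then $Q_{1/2}$ can be distinguished from $Q_0$, with both error probabilities at most $1/4$, by $O(nK)$ arithmetic operations and random draws and one evaluation of $\hat\beta_n$.*

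Under the conjecture, then, no polynomial time estimator reaches this fixed accuracy $\rho$ with $O(K^p)$ observations if $p<\frac12\log_2(1/\rho)-2$. By Theorem 2.1, $CK/\rho^2$ observations suffice when computation is unrestricted.

### 2.4. *Remarks.*

The constants in (2.4) and (2.5) need not deteriorate with $K$. Let $\varepsilon^{(j)}=\zeta_j+\xi_0-\xi_j$, where the $\xi_j$ are independent standard Gumbel variables. Let $\zeta$ be any independent vector with $P\{\|\zeta\|_\infty\le1\}\ge1/2$. Given $\zeta$ and the design, lowering a utility by $s$ multiplies its winning probability by at least $\exp(-s)$. So (2.5) holds with $L=1$.

Suppose further that all $T^{(j)}$ and $Z^{(j)}$ are independent, that $T^{(j)}$ is uniform on $[-2,2]$, and that ${\rm Cov}(Z^{(j)})\ge vI$. Given $\zeta$, the mean of $h(u-\varepsilon)$ is $\log\{1+\sum_j\exp(u_j-\zeta_j)\}$. For $\|u\|_\infty\le3$ and $\|\zeta\|_\infty\le1$, its second derivative in a direction $y$ is at least $\exp(-8)$ times the variance of the list $0,y_1,\dots,y_K$. The coordinates of $y=(Z-E[Z|T_b])\eta$ are uncorrelated. Each has variance at least $v|\eta|^2/2$, because $T_b^{(j)}$ carries no information on $Z^{(j)}$ when $|T_b^{(j)}|\le1$. Thus (2.4) holds with $\kappa=v\exp(-8)/32$ for every $K$.

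In smooth models with $K=1$, the Hessian of $J$ at $\beta$ is the matrix $\Lambda_\psi$ of Li and Zhang with $w_\psi=1$. Thus (2.4) is a quantitative form of their rank and uniqueness conditions. If each $T^{(j)}$ has a conditional density bounded by $g$, given the rest of the design, then (2.5) holds with $L=\max\{1,K(K+1)g\}$ for every $F$. For fixed $K$, (2.3) and (2.4) then give the rate $n^{-1/2}$, even for singular $F$ and discontinuous design densities.

Knowledge of $\kappa$ can be avoided by Lepski's device. For $l=0,1,\dots$, apply Theorem 2.1 with $(2^{-l},t+l+1)$ in place of $(\kappa,t)$ and with the smallest $\rho$ allowed. This gives a confidence ball, which we take to be $B$ if no $\rho$ is allowed. Report a point common to all the balls from the smallest possible index onward. With probability at least $1-\exp(-t)$, its error is at most the diameter of the first ball with $2^{-l}\le\kappa$.

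Several of our tools come from elsewhere. Lemma 3.1 is defensive forecasting [Vovk, Takemura and Shafer (2005)] with the product weights of Cesa-Bianchi, Mansour and Stoltz (2007). The idea that a forecast passing enough tests can replace a conditional mean underlies multicalibration and omniprediction [Hébert-Johnson et al. (2018), Gopalan et al. (2022)]. It is related to the balancing weights of Hirshberg and Wager (2021). The recursion and its restarts follow Zinkevich (2003) and Hazan and Kale (2014). Theorem 2.2 perturbs the design and the regression together, as in Robins and Ritov (1997) and Robins et al. (2009). The difficulty here is to realize the perturbation by an error law that is independent of the design.

Some questions remain open. We do not know whether the logarithm is needed when $L=\infty$. Our bounds do not match when $K\to\infty$ more slowly than every power of $n$, and we do not claim that the dependence on $d$ is sharp. The upper bound covers a common inspection time, but the lower bounds use unequal coordinates of $T$.

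## 3. Proof of Theorem 2.1.

We show that one run of (2.6) halves the distance to $\beta$. Below, $C$ denotes absolute constants. The $\sigma$-field $\mathcal F_i$ is generated by a pilot sample and $X_1,\dots,X_i$, and $E_i$ is conditional expectation given $\mathcal F_i$. Put $\mu_i=E[Z_i|\mathcal F_{i-1},U_i]$. This is $E[Z|T_b=u]$ evaluated at $(b,u)=(b_i,U_i)$.

### 3.1. *Reduction to one run.*

**THEOREM 3.1.** *There is an absolute constant $N$ with the following property. Let $c\in B$ and $0<\rho\le1$. Let $V\ge K+d$ be an integer and $n=\lceil NV\Gamma(\rho)/(\kappa\rho)^2\rceil$. There is a forecasting rule, using a pilot sample of size $n$, for which (2.6) satisfies*

$$P\{|\bar b-\beta|>\rho/2\}\le3\exp(-V)$$

*in every model of $\mathcal M$ with $|\beta-c|\le\rho$. For $m_i=\mu_i$, the same bound holds with any $V\ge1$ and $n=\lceil NV/(\kappa\rho)^2\rceil$.*

PROOF OF THEOREM 2.1. Let $I$ be the least integer with $2^{-I}\le\rho$. For $s=0,\dots,I-1$, apply Theorem 3.1 to fresh data, with radius $\rho_s=2^{-s}$ and $V_s=K+d+\lceil t\rceil+I-s$. The first center is $0$, and each later center is the preceding output. The last output is within $\rho$ of $\beta$, except with probability $3\sum_s\exp(-V_s)\le\exp(-t)$.

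We have $\Gamma(\rho_s)\le(\rho_s/\rho)\Gamma(\rho)$ and $\rho_s\ge2^{I-1-s}\rho$. So the number of observations used is at most

$$\frac{C\,\Gamma(\rho)}{\kappa^2\rho^2}\sum_{s<I}V_s2^{s-I}\le\frac{C(K+d+t)\Gamma(\rho)}{\kappa^2\rho^2}.$$

For (ii), take $m_i=\mu_i$ and replace $K+d$ by $2$ and $\Gamma$ by $1$. □

### 3.2. *A forecasting inequality.*

For $K\times d$ matrices, let $\langle\cdot,\cdot\rangle$ be the trace inner product and put $\|\phi\|=\sum_j|\phi^{(j)}|$. A *test* is a matrix-valued Borel function $\phi(u,b,m)$ that is continuous in $m\in\mathcal Z$ and has $\|\phi\|\le1/4$.

Take finitely many tests and weights $w_\phi>0$ with $\sum w_\phi\le1$, all determined by the pilot sample. Write $\phi_i=\phi(U_i,b_i,m_i)$ and

$$S_i(\phi)=w_\phi\prod_{i'\le i}\big(1+\langle m_{i'}-Z_{i'},\phi_{i'}\rangle\big),\qquad \Psi_i(m)=\sum_\phi S_{i-1}(\phi)\,\phi(U_i,b_i,m).$$

The forecast $m_i$ is the lexicographically first point of $\mathcal Z$ such that

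$$\langle m_i-z,\Psi_i(m_i)\rangle\le0\qquad\text{for all }z\in\mathcal Z.\tag{3.1}$$

The solutions of (3.1) are the fixed points of the map that sends $m$ to the projection of $m-\Psi_i(m)$ on $\mathcal Z$. They form a compact set, which is nonempty by Brouwer's theorem.

**LEMMA 3.1.** *With probability at least $1-\exp(-V)$, every test satisfies*

$$\sum_{i=1}^n\langle m_i-\mu_i,\phi_i\rangle\le13\sum_{i=1}^nE_{i-1}\|\phi_i\|^2+2\log(1/w_\phi)+V.$$

PROOF. We have $|\langle m_i-Z_i,\phi_i\rangle|\le2\|\phi_i\|\le1/2$, so all $S_i(\phi)$ are positive. By (3.1) with $z=Z_i$, the sum $\sum_\phi S_i(\phi)$ is nonincreasing in $i$. Hence $S_n(\phi)\le1$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\sum_i\langle m_i-\mu_i,\phi_i\rangle\le\log(1/w_\phi)+\sum_iy_i,\qquad y_i=\langle Z_i-\mu_i,\phi_i\rangle+4\|\phi_i\|^2.$$

The matrix $\phi_i$ is determined by $\mathcal F_{i-1}$ and $U_i$, so the first term of $y_i$ has conditional mean zero. Also $|y_i|\le3\|\phi_i\|\le1$. The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ now gives $E_{i-1}\exp(y_i)\le\exp(13E_{i-1}\|\phi_i\|^2)$. Thus

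$$\sum_\phi w_\phi\exp\Big\{\sum_i\big(y_i-13E_{i-1}\|\phi_i\|^2\big)\Big\}$$

has mean at most one. Markov's inequality completes the proof. □

The next lemma limits the number of tests required. Put $A(u)=j$ if $j$ is the winner at $u$ and remains the winner when $u_j$ is lowered by $9\rho$. For $j=0$, this means raising all other coordinates by $9\rho$. If there is no such $j$, put $A(u)=*$. Then

$$A(u)=*\ \Longrightarrow\ {\rm gap}(u)\le9\rho,\qquad\qquad A(u)\ne*,\ \|y\|_\infty\le4\rho\ \Longrightarrow\ a(u+y)=a(u).\tag{3.2}$$

**LEMMA 3.2.** *For any $u^1,\dots,u^q\in\mathbb R^K$, the vector $(A(u^i-e))_{i\le q}$ takes at most $\binom{q+K}{K}^2$ values as $e$ ranges over $\mathbb R^K$.*

PROOF. Let $a_i=a(u^i-e)$ and $a_i'=a(u^i-e')$, and suppose $\sum a_i=\sum a_i'$. The $2q$ numbers $(u^i-e)^{\rm tr}(a_i-a_i')$ and $(u^i-e')^{\rm tr}(a_i'-a_i)$ are nonnegative and add up to zero, so all of them vanish. The winner at $u^i-e$ is therefore a maximizing index at $u^i-e'$, and conversely. The rule for ties gives $a_i=a_i'$.

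Thus the list of winners is determined by its vector of counts, which has at most $\binom{q+K}{K}$ values. Given the winners, the values of $A$ are determined by the winners at $q$ fixed shifted points. The same bound applies to these. □

### 3.3. *Proof of Theorem 3.1.*

Put

$$\omega=\min(1,L\rho),\qquad \Lambda=\log\frac{3R}{\kappa\rho},\qquad \tau=\frac{\kappa\rho^2}{48},\qquad M=2R+16.$$

Then $\omega\ge\rho$, $\Lambda\ge1$ and

$$V/n\le\kappa^2\rho^2/\{N(1+\omega\Lambda)\}.\tag{3.3}$$

We assume $N\ge2$. No constant $C$ below depends on $N$.

We first reduce to bounded errors. With $\varepsilon^{(0)}=0$, put $\tilde\varepsilon_j=\min\{M,\ \varepsilon^{(j)}-\min_{j'}\varepsilon^{(j')}\}$ for $0\le j\le K$, and replace $\varepsilon^{(j)}$ by $\tilde\varepsilon_j-\tilde\varepsilon_0$. When $\|u\|_\infty\le R+1$, a truncated alternative trails the winner by at least $14$, both before and after the change. On this cube, the winner and the events $\{{\rm gap}\le s\}$ for $s\le13$ are unchanged, and $h(u-\varepsilon)$ changes by a quantity free of $u$. So the data and $J$ are unchanged, and (2.5) still holds for $s\le13$, which is all we use. We may therefore assume $\|\varepsilon\|_\infty\le M$. Let $G(u)=Eh(u-\varepsilon)$.

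STEP 1. *The recursion.* Let $\eta_i=b_i-\beta$ and $g_i=(Z_i-m_i)^{\rm tr}\delta_i$. Then $|\eta_1|\le\rho$, $|\eta_i|\le2\rho$ and $|g_i|\le2$. Since $\beta\in B'$,

$$|\eta_{i+1}|^2\le|\eta_i|^2-\rho n^{-1/2}\eta_i^{\rm tr}g_i+\rho^2/n .$$

Summation gives $\sum_i\eta_i^{\rm tr}g_i\le2\rho\sqrt n$. Define

$$H_i=G(U_i+m_i\eta_i)-G(U_i+\mu_i\eta_i).$$

By (2.1), $\eta_i^{\rm tr}g_i+H_i$ is at least

$$h(U_i+Z_i\eta_i-\varepsilon_i)-h(U_i+m_i\eta_i-\varepsilon_i)+H_i .$$

This variable is bounded by $8\rho$ in absolute value. Its conditional mean given $\mathcal F_{i-1}$ is $J(b_i)$, because $\varepsilon_i$ is independent of $(\mathcal F_{i-1},T_i,Z_i)$. By (2.4), convexity and the Azuma–Hoeffding inequality, with probability at least $1-\exp(-V)$,

$$\kappa|\bar b-\beta|^2\le\frac1n\sum_iJ(b_i)\le14\rho\sqrt{V/n}+\frac1n\sum_iH_i.\tag{3.4}$$

For $m_i=\mu_i$ we have $H_i=0$, and the last assertion of the theorem follows once $N\ge56^2$. It remains to construct forecasts for which the average of the $H_i$ is small.

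STEP 2. *Nets from the pilot sample.* Let $\mathcal E=\tau\mathbb Z^K\cap[-M,M]^K$. For $e\in[-M,M]^K$, let $[e]\in\mathcal E$ be obtained by rounding toward zero. Put $p(e)=P\{A(T_c-e)=*\}$. The vectors $T_c-[\varepsilon]$ and $T_\beta-\varepsilon$ differ by at most $2\rho$ in each coordinate. So (3.2) and (2.5) give

$$\int p([e])\,F(de)\le P\{{\rm gap}(T-Y)\le13\rho\}\le13\omega.\tag{3.5}$$

Let $l_0$ be the least positive integer with $2^{-l_0/2}\le\omega$. Then

$$\omega\le\sqrt2\;2^{-l/2}\quad(l\le l_0),\qquad 2^{l_0}V\le2V/\rho^2\le n.\tag{3.6}$$

For $1\le l\le l_0$, call $e,e'\in\mathcal E$ equivalent at level $l$ if $A(T_c-e)=A(T_c-e')$ for each of the first $2^lV$ pilot observations. Let $\pi_le$ be the first member of the class of $e$ in a fixed ordering. The partitions are nested, so $\pi_le$ determines $\pi_{l-1}e$. By Lemma 3.2 and the bound $\binom{q+K}{K}\le\{3(q+V)/V\}^V$, there are at most $\exp(ClV)$ classes at level $l$.

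We use the following inequality of Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Suppose a finite family of sets cuts out at most $H$ subsets from any $2q$ points, and let $qy\ge8$. Then, with probability at least $1-2H2^{-qy/2}$, an i.i.d. sample of size $q$ meets every set in the family whose probability exceeds $y$.

Apply it to the sets $\{u:A(u-e)\ne A(u-e')\}$, $e,e'\in\mathcal E$, with $q=2^lV$. Lemma 3.2 gives $H\le\exp(ClV)$. If $y$ is a large multiple of $l2^{-l}$, the failure probability is at most $\exp(-2lV)$. Hence, with probability at least $1-\exp(-V)$, the pilot sample is such that a new observation satisfies

$$P\{A(T_c-e)\ne A(T_c-\pi_le)\mid\mathcal F_0\}\le C2^{-l/2}\qquad(e\in\mathcal E,\ l\le l_0).\tag{3.7}$$

STEP 3. *The tests.* Let $\xi$ be uniform on $[-1,1]^K$, and put $h_\tau(u)=Eh(u+\tau\xi)$ and $a_\tau(u)=Ea(u+\tau\xi)$. Then $|h_\tau-h|\le\tau$, and $a_\tau$ is a continuous subgradient of $h_\tau$.

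Let $\mathcal B\subset B'$ be a $\tau$-net of $B'$ with at most $(1+2\rho/\tau)^d$ points. Let $\mathcal V=c+2\rho\mathcal N$, where $\mathcal N$ is a $1/2$-net of the unit sphere with at most $5^d$ points. The convex hull of $\mathcal V$ contains $B'$, and $|b-v|\le3\rho$ for $b\in B'$ and $v\in\mathcal V$.

For $e\in\mathcal E$ and $\beta'\in\mathcal B$, write

$$a_\tau\big(u+m(b-\beta')-e\big)=D_1+\dots+D_{l_0}+D_*,\tag{3.8}$$

where

$$D_1=a(u-\pi_1e),\qquad D_l=a(u-\pi_le)-a(u-\pi_{l-1}e)\quad(2\le l\le l_0),$$

$$D_*=a_\tau\big(u+m(b-\beta')-e\big)-a(u-\pi_{l_0}e).$$

Each of these vectors has $\ell_1$ norm at most $2$. For $l\in\{1,\dots,l_0,*\}$, the tests of level $l$ are all functions of the form

$$\phi=\frac{\lambda_l}{24\rho}\,D_l\,(b-v)^{\rm tr},\qquad v\in\mathcal V,$$

with

$$\lambda_l=\frac{\kappa\rho\,2^{l/4}}{\sqrt N}\quad(l\le l_0),\qquad \lambda_*=\frac{\kappa\rho\Lambda}{\sqrt N\,(1+\omega\Lambda)}.$$

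By (3.6) and $\omega\ge\rho$, every $\lambda_l$ is at most one. Hence $\|\phi\|\le\lambda_l/4\le1/4$.

Divide the weight $2^{-l-1}$ equally among the tests of level $l\le l_0$, and the weight $1/2$ equally among those of level $*$. Counting the tests gives $\log(1/w_\phi)\le C\Lambda_lV$, where $\Lambda_l=l$ for $l\le l_0$ and $\Lambda_*=\Lambda$. Together with (3.1), this defines the forecasts.

STEP 4. *The bound for $\sum H_i$.* Work on the events of (3.7) and Lemma 3.1. Choose $\beta'\in\mathcal B$ within $\tau$ of $\beta$, and put $\eta_i'=b_i-\beta'$. Let $D_{l,i}(e)$ be the value of $D_l$ at $(U_i,b_i,m_i)$.

In the definition of $H_i$, replace $(h,\eta_i,\varepsilon)$ by $(h_\tau,\eta_i',[\varepsilon])$. This changes each of its two terms by at most $3\tau$. Convexity and (3.8) then give

$$H_i\le6\tau+\int\sum_lD_{l,i}([e])^{\rm tr}(m_i-\mu_i)\eta_i'\;F(de).\tag{3.9}$$

Both $U_i$ and $U_i+m_i\eta_i'+\tau\xi$ are within $4\rho$ of $T_i-Z_ic$ in each coordinate. By (3.2), $D_{l,i}(e)$ therefore vanishes for $2\le l\le l_0$ if $A(T_i-Z_ic-\cdot)$ takes one common value, other than $*$, at $e$, $\pi_le$ and $\pi_{l-1}e$. The same holds for $D_{*,i}(e)$ with the points $e$ and $\pi_{l_0}e$.

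The vector $T_i-Z_ic$ is independent of $\mathcal F_{i-1}$. So (3.7) gives $P\{D_{l,i}(e)\ne0\mid\mathcal F_{i-1}\}\le p_l(e)$, where

$$p_l(e)=p(e)+C2^{-l/2}\quad(l\le l_0),\qquad p_*(e)=p(e)+C\omega .$$

For $l=1$ this bound is trivial. Lemma 3.1 now yields, for all $l$, $e\in\mathcal E$ and $v\in\mathcal V$,

$$\frac1n\sum_iD_{l,i}(e)^{\rm tr}(m_i-\mu_i)(b_i-v)\le C\rho\Big\{\lambda_lp_l(e)+\frac{\Lambda_lV}{n\lambda_l}\Big\}.\tag{3.10}$$

The left side is affine in $v$, so (3.10) also holds for $v=\beta'$.

Evaluate (3.10) at $[e]$ and integrate with respect to $F$. By (3.5) and (3.6), the integral of $p_l([e])$ is at most $C2^{-l/2}$ for $l\le l_0$, and that of $p_*([e])$ is at most $C\omega$. In view of (3.3), level $l\le l_0$ contributes at most $C\kappa\rho^2\,l\,2^{-l/4}/\sqrt N$, and level $*$ at most $C\kappa\rho^2/\sqrt N$. Summing over the levels in (3.9), we obtain

$$\frac1n\sum_iH_i\le\kappa\rho^2\Big(\frac18+\frac C{\sqrt N}\Big).$$

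For $N$ large enough, (3.3) and (3.4) give $|\bar b-\beta|^2\le\rho^2/4$. We have excluded three events, each of probability at most $\exp(-V)$. □

## 4. Proofs of Theorems 2.2 and 2.3.

We construct models with $\beta=0$ in which the same hidden parities enter both the design and the error law. Unless the parities are discovered, the resulting association between $Z$ and $\delta$ looks like a nonzero coefficient.

### 4.1. *A family of models.*

Regard $rk$ of the alternatives $2,\dots,K$ as the items of Section 2.3. Put

$$R_0=r+8,\qquad w=32d\kappa\le1/2,\qquad q=(1-w)2^{-r}.$$

The parameters of the family are $\beta=(\beta_1,0,\dots,0)^{\rm tr}$ with $|\beta_1|\le1$, a number $0\le\alpha\le1/2$, and sign vectors $\sigma_1,\dots,\sigma_S$. Let

$$\Delta(x)=\frac\alpha S\sum_{l=1}^S\chi_{\sigma_l}(x).$$

*The design.* Draw $x$ uniformly and call its $r$ items *offered*. For $j\ge2$ put $Z^{(j)}=0$, and put $T^{(j)}=R_0$ if $j$ is offered and $T^{(j)}=0$ otherwise. Let $Z^{(1)}=(z_1,\dots,z_d)/\sqrt d$. Given $x$, the $z$'s are independent signs, $z_1$ has mean $\Delta(x)$, and the others have mean zero. Let $T^{(1)}$ be uniform on $[-2,2]$ and independent of $(x,Z)$.

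*The errors.* These are drawn independently of the design and are of two types. With probability $w$, $\varepsilon^{(1)}$ is uniform on $[-3,3]$ and $\varepsilon^{(j)}=2R_0$ for all $j\ge2$.

With probability $1-w$, draw $l$ uniformly from $\{1,\dots,S\}$ and draw independent uniform signs $s_1,\dots,s_r$. Call an item $j$ of block $\nu$ *acceptable* if $\sigma_l(j)\ne s_\nu$, and in that case put $\varepsilon^{(j)}=\nu$. For all other $j\ge2$ put $\varepsilon^{(j)}=2R_0$. Finally, let $-\varepsilon^{(1)}/4$ be a sign with conditional mean $\alpha s_1\cdots s_r$.

The winner is $0$, $1$ or an offered item. We code the first two outcomes as $y=-1$ and $y=1$, and an offered item by its block. Given $x$, an observation is equivalent to $(T^{(1)},z_1,\dots,z_d)$ and the coded outcome. Define

$$\psi=\frac{yq}{w+q+ywT^{(1)}/3}$$

if the winner is $0$ or $1$, and $\psi=0$ otherwise. Then $|\psi|\le1$.

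**LEMMA 4.1.** *All these models belong to $\mathcal M(K,d,\kappa,R_0,1)$. When $\alpha=\beta_1=0$, the conditional law $P_0$ of an observation given $x$ does not depend on $x$ or on the $\sigma_l$. In general the conditional law has $P_0$-density*

$$\big\{1+\Delta(x)z_1\big\}\Big\{1+\Big(\Delta(x)-\frac{w\beta_1z_1}{3q\sqrt d}\Big)\psi\Big\}.\tag{4.1}$$

PROOF. Condition (2.3) is clear. Put $u_1=T_\beta^{(1)}$, so that $|u_1|\le3$. For errors of the first type, the outcome is $y=\pm1$ with probability $1/2\pm u_1/6$.

For the second type, an offered acceptable item of block $\nu$ has utility $R_0-\nu\ge8$. Every other $j\ge2$ has utility at most $-1$. The utility of alternative 1 lies in $[1,7]$ or in $[-7,-1]$, according to the sign of $-\varepsilon^{(1)}$.

Given $x$ and $l$, the offered items are acceptable independently, each with probability $1/2$. So block $\nu$ wins with probability $2^{-\nu}$. With probability $2^{-r}$ no offered item is acceptable, and then $s_1\cdots s_r=\chi_{\sigma_l}(x)$. Combining the two types,

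$$P\{\text{outcome }y\mid T,Z\}=\tfrac12\big\{w+q+y\big(wu_1/3+q\Delta(x)\big)\big\},\qquad y=\pm1 .$$

Since $u_1=T^{(1)}-\beta_1z_1/\sqrt d$, this proves (4.1) and the assertion about $P_0$.

For the second type the gap is at least $1$. For the first type it equals $|u_1-\varepsilon^{(1)}|$, which is at most $s$ with probability at most $s/3$. Hence (2.5) holds with $L=1$.

Each type contributes a nonnegative amount to $J(b)$. For the first type, the mean of $h(u-\varepsilon)$ is $(u_1+3)^2/12$ on the convex hull of the range of $T_\beta$. Therefore

$$J(b)\ge\frac w{12}\,E\,{\rm Var}\big(Z^{(1)}(b-\beta)\,\big|\,T_b\big).$$

For $b\in B$, the conditional density of $T_b^{(1)}$ given $(x,Z)$ equals $1/4$ on $[-1,1]$. Thus the event $|T_b^{(1)}|\le1$ has probability $1/2$. On this event, the law of $Z^{(1)}$ given $T_b$ is its law given $x$, whose covariance is at least $3I/(4d)$. Hence $J(b)\ge w|b-\beta|^2/(32d)$, which is (2.4). □

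**LEMMA 4.2.** *If $0\le\theta\le1$ and $n\theta^2\le k/2$, the total variation distance between $Q_\theta$ and $Q_0$ is at most $k^{1-r/2}/\sqrt{12}$.*

PROOF. Let $W,W_1,\dots,W_r$ be independent averages of $k$ uniform signs. Expanding the squared likelihood ratio over two independent copies of $\sigma$ gives

$$\int\Big(\frac{dQ_\theta}{dQ_0}\Big)^2dQ_0=E(1+\theta^2W_1\cdots W_r)^n\le1+\sum_{j\ge1}\frac{(n\theta^2)^{2j}}{(2j)!}\big(EW^{2j}\big)^r .$$

Use $EW^{2j}\le(2j-1)!!\,k^{-j}$ for two of the $r$ factors, and $EW^{2j}\le1/k$ for the others. Since $\{(2j-1)!!\}^2\le(2j)!$, the series is at most $k^{2-r}\sum_{j\ge1}4^{-j}=k^{2-r}/3$. The total variation distance is at most half the square root of this bound. □

### 4.2. *Proof of Theorem 2.2.*

Take $S=\lceil\sqrt{8n/k}\,\rceil$ and $\theta=2/S$. Then $3\le S\le4\sqrt{n/k}$ and $n\theta^2\le k/2$. For $|D|\le1/2$, put $f_D=(1+Dz_1)(1+D\psi)$.

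Let $\mathbb P_0$ be the law of the sample when $\beta=0$ and $\sigma_1,\dots,\sigma_S$ are drawn independently and uniformly. By (4.1), the $i$th observation, with offered items $x^i$, has conditional density $f_{D_i}$, where

$$D_i=\frac\alpha S\sum_{l=1}^S\chi_{\sigma_l}(x^i).$$

Define $\mathbb P_l$ by replacing the first $l$ summands in every $D_i$ by fresh independent uniform signs.

We compare $\mathbb P_{l-1}$ with $\mathbb P_l$. Condition on $\sigma_{l+1},\dots,\sigma_S$ and on the fresh signs in the first $l-1$ positions. Given $x^i$, the two values of the $l$th summand lead to two densities $f_+$ and $f_-$. The corresponding values of $D_i$ differ by at most $1/S$, and both factors of $f_D$ are at least $1/2$. Hence $|\log(f_+/f_-)|\le4/S$, and

$$|f_+-f_-|\le\theta(f_++f_-).$$

For $\ell=\pm1$, the function

$$\frac{f_++f_-}2+\frac\ell\theta\cdot\frac{f_+-f_-}2$$

is therefore a probability density. Given pairs $(x^i,\ell_i)$, draw the rest of each observation from this density. This randomization carries $Q_\theta$ to $\mathbb P_{l-1}$ and $Q_0$ to $\mathbb P_l$. By Lemma 4.2 and the triangle inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_S$ is at most

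$$\frac{Sk^{1-r/2}}{\sqrt{12}}\le\Big(\frac{4n}{3k^{r-1}}\Big)^{1/2}\le\frac13 .$$

Under $\mathbb P_S$, the $D_i$ are i.i.d. and independent of the $x^i$, with mean $0$ and variance $\alpha^2/S$. The observations are thus i.i.d., with conditional density $1+(\alpha^2/S)z_1\psi$. By (4.1), this is the model with $\Delta\equiv0$ and

$$\beta_1=-\frac{3q\sqrt d\,\alpha^2}{wS},\tag{4.2}$$

provided $|\beta_1|\le1$. Take the largest $\alpha\le1/2$ for which $|\beta_1|\le1$. Since $q\ge2^{-r-1}$ and $w=32d\kappa$,

$$|\beta_1|\ge\min\Big(1,\ \frac{3\cdot2^{-r-10}}\kappa\sqrt{\frac k{dn}}\Big).$$

For any estimator, the probabilities of an error of at least $|\beta_1|/2$ under $\mathbb P_0$ and under $\mathbb P_S$ add up to at least $2/3$. The first law is a mixture of models in the class, and the second is a model in the class. So one of these models has error probability at least $1/3$. □

### 4.3. *Proof of Theorem 2.3.*

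Take $d=S=1$, $w=1/2$ and $\alpha=1/4$. Given a pair $(x,\ell)$, draw the rest of an observation from the $P_0$-density

$$1+\frac{z_1\psi}{16}+\frac{\ell(z_1+\psi)}2 .$$

This function is positive because $|\psi|\le1$. It integrates to one because $z_1$ and $\psi$ are independent and centered under $P_0$. Each draw takes $O(K)$ operations and does not involve $\sigma$.

Under $Q_{1/2}$, given $\sigma$, the resulting observations are i.i.d. with conditional density $f_{\chi_\sigma(x)/4}$. This is a model of Lemma 4.1 with $\beta=0$. Under $Q_0$, they are i.i.d. with conditional density $1+z_1\psi/16$. By (4.2), this is a model of Lemma 4.1 with $\beta=-3\rho$. The test that decides for $Q_{1/2}$ when $|\hat\beta_n|\le\rho$ therefore has both error probabilities at most $1/4$. □
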